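# On the number of Jacobian-vector products needed for least-squares problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Jacobian-vector products a deterministic method needs to solve a bound-constrained Gauss-Newton subproblem to relative accuracy $\varepsilon\le 1/2$. Arithmetic is exact and only products are counted. Suppose that the squared singular values lie in an arbitrary compact subset of $(0,\infty)$, apart from given numbers of large and small outliers, the latter with a given positive lower bound. We determine the optimal number of products up to one logarithmic factor and an additive term $\log(1/\varepsilon)$. In contrast with the unconstrained case, spectral gaps do not reduce the cost of each digit of accuracy. They do reduce the cost of a small outlier, which is now paid according to its multiplicity. For full column rank, we also characterize the families of spectra whose cost is bounded at fixed accuracy. If the rank is at most half the number of variables, attaining half of the optimal decrease has a worst-case cost proportional to the rank, whatever the nonzero singular values.

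**Keywords:** bound-constrained least-squares, trust-region subproblem, conjugate gradients, matrix-vector complexity, lower bounds.

## 1 Introduction

We consider the subproblem that a Gauss-Newton trust-region method meets when the variables have simple bounds,

$$\min_{p\in C}\ q(p)=\tfrac12\|Jp+\Theta\|^2,\qquad C=\{p\in\mathbb R^n:\ l\le p\le u,\ \|p\|\le\Delta\}. \tag{BLS}$$

Here $J\in\mathbb R^{m\times n}$, $l\le0\le u$, $l<u$, and infinite bounds are allowed. Let $q^*$ be the optimal value. For $\varepsilon\in(0,1/2]$, a point $p\in C$ is an *$\varepsilon$-solution* if

$$q(p)-q^*\le\varepsilon\,(q(0)-q^*).$$

The matrix $J$ is available only through *products* $Jx$ and $J^Ty$.

Without constraints, the cost is governed by polynomial approximation on the spectrum $\Lambda$ of $H=J^TJ$. For a compact set $\Sigma\subset(0,\infty)$ and $\eta\in(0,1)$, let

$$d_\Sigma(\eta)=\min\{\deg\pi:\ \pi\text{ a real polynomial},\ \pi(0)=1,\ |\pi|\le\eta\text{ on }\Sigma\}.$$

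For positive definite $H$, the Conjugate Gradient (CG) method needs $d_\Lambda(\sqrt\varepsilon)$ iterations in the worst case [5], and this is optimal up to a constant [9]. Thus CG profits from every gap in the spectrum and ignores multiplicities. When truncated at the trust-region boundary, it still returns a $1/2$-solution [19].

Porcelli [13] handles the bounds by projecting the truncated CG step and safeguarding it with a Cauchy step. Projection can destroy what CG has gained. Take the residual $ax_1+x_2$, with $x_1\ge0$ and $a>0$ small. For small $t>0$, that method maps $(0,t)$ to $(0,a^2t/(1+a^2))$. The rate is linear, so [13, Theorem 3.3] needs a further hypothesis at boundary solutions. This raises the question of how much of the efficiency of CG any method can retain under bounds.

Many extensions of CG to bounds are available, e.g. [8, 12, 16]. The rates in [4, 11] depend on the extreme eigenvalues. The method of [18] reaches Krylov-type convergence asymptotically, after a phase in which it discovers the active set. For unconstrained problems, the effect of outlying eigenvalues is studied in [1, 7], and [3] proves lower bounds that also cover randomized methods. We know of no result that determines the cost of (BLS) on a general spectral set.

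This paper gives such a result. Let $N$ be the least number of products with which a deterministic method finds an $\varepsilon$-solution of every problem in a given class. The method knows $\Theta$, $C$ and the class, and all its other operations are free and exact. Put $E=\log_2(1/\varepsilon)$.

Suppose that the eigenvalues of $H$ lie in $\Sigma$, except for at most $k$ above $L=\max\Sigma$ and at most $s$ in $[\delta,b)$, where $b=\min\Sigma$ and $\delta>0$. Theorem 4.2 shows that $N+E$ has the order of

$$\Gamma=k+\min\Big\{\sqrt{L/\delta}\;E,\ \ \sqrt{L/b}\;E+s\,d_\Sigma(\delta/L)\Big\}, \tag{1}$$

up to a factor $\log_2(2\Gamma)$. This factor is absent if $s=0$ or $\Gamma\le(L/\delta)^{1/4}$.

For comparison, if all the small outliers equal $\delta$, unconstrained CG needs at most $k+1+d_\Sigma(\sqrt\varepsilon\,\delta/L)$ iterations. Bounds therefore make two changes. The cost of accuracy depends only on the convex hull of $\Sigma$, and each copy of a small eigenvalue is paid for separately. The price of one copy still benefits from the gaps. For instance, if $\Sigma=\{b,L\}$ that price is at most $2$ in (1), however small $\delta$ is.

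For an individual spectrum we prove less. Theorem 4.1 determines the cost for positive definite $H$ up to a square and a logarithm, which suffices to decide when it is bounded. Corollary 4.1 gives its order whenever $\operatorname{rank}J\le n/2$.

Some of our tools are familiar. The model in Section 2 is a multisecant BFGS model [17], used as in proximal quasi-Newton methods [2, 14]. Large eigenvalues are separated in the spirit of [7], and the reuse of Krylov spaces is related to deflation [15]. Averaging orthogonal gradients and answering queries by adaptive rotations go back to [9, 10]. The main new ingredients are the treatment of small outliers under constraints and the hard problems of Section 4.

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. We set $\|x\|_A^2=x^TAx$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The *Ritz values* of a subspace are the eigenvalues of the compression of $H$ to it.

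## 2 Description of the method

The method keeps a subspace $V$ on which $H$ is known and an iterate $y\in V\cap C$. Initially $V=\{0\}$ and $y=0$, and one product gives $J^T\Theta$. Let $p^\perp$ be the component of $p$ orthogonal to $V$, and define

$$q_V(p)=q(p)-\tfrac12\min_{v\in V}\|p-v\|_H^2 .$$

If the columns of $W$ span $V$, the Hessian of $q_V$ is $HW(W^THW)^+W^TH$. Hence $q_V$ is a known convex quadratic, and

$$q(p)-\tfrac12\|p^\perp\|_H^2\le q_V(p)\le q(p). \tag{2}$$

**Algorithm 2.1:** ONE STEP

Input: $V$, $y$, $L\ge0$.

1. Compute a minimizer $z$ of $q_V(p)+\frac L2\|p^\perp\|^2$ over $C$, and its component $z^\perp$.
2. Replace $V$ by $V+\operatorname{span}\{z^\perp,Hz^\perp\}$.
3. If $\|z^\perp\|_H^2\le L\|z^\perp\|^2$, declare the step *successful*, set $y=z$ and record the vector $Lz^\perp$. Otherwise keep $y$.

A step takes at most two multiplications by $H$. The auxiliary minimization takes none, and its Hessian is $LI$ plus a matrix of rank at most $2\dim V$.

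A *sweep* repeats Algorithm 2.1 until $h$ steps have been successful. Its *cut* is the average of the $h$ recorded vectors, and its *decrement* is the reduction of $q(y)$ during the sweep. With the notation of (1), the parameters are

$$\kappa=L/b,\qquad h_0=\lceil32\sqrt\kappa\,\rceil,\qquad d=\begin{cases}2\,d_\Sigma(\delta/L)&s\ge1,\\ 1&s=0,\end{cases}\qquad h=\min\{d,h_0\}.$$

The method repeats the following cycle.

**Algorithm 2.2:** ONE CYCLE

1. Perform $j=\lceil d/h\rceil$ sweeps, with decrements $D_1,\dots,D_j$.
2. Select the cut $r$ of the first sweep $i<j$ for which $D_{i+1}>D_i/2$. If there is none, select the cut of sweep $j$.
3. Replace $V$ by $V+\operatorname{span}\{r,Hr,\dots,H^{4d+3}r\}$.

Since $jh\le2d$, a cycle takes at most $8d+3\le11d$ multiplications by $H$, apart from unsuccessful steps.

The sweeps account for the constraints, while the last operation builds a Krylov space of the unconstrained matrix. That space either exposes outliers or certifies that the small ones have little influence on $r$. This is where the gaps of $\Sigma$ are used.

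## 3 Convergence analysis

The arguments of this section apply to any compact convex set $C$ containing $0$.

**Assumption 1** *The set $\Sigma\subset(0,\infty)$ is compact, $b=\min\Sigma$, $L=\max\Sigma$ and $0<\delta<b$. Counting multiplicities, at most $k$ eigenvalues of $H$ exceed $L$, at most $s$ lie in $[\delta,b)$, and the others lie in $\Sigma$.*

Taking powers of a polynomial gives $d_\Sigma(\eta^a)\le a\,d_\Sigma(\eta)$ for positive integers $a$. Chebyshev polynomials give $d_\Sigma(1/2)\le\lceil\sqrt\kappa\,\rceil$. We also need two consequences of the alternation theorem; the measure in the second is taken from [5].

**Lemma 3.1** *For an integer $a\ge0$, let $\eta_a$ be the least value of $\max_\Sigma|\pi|$ over polynomials of degree at most $a$ with $\pi(0)=1$.*

*i) Some optimal $\pi$ has all its roots in $[b,L]$ and satisfies $\eta_a\le\pi(b/2)^2$.*

*ii) If $\eta_a>0$, there is a probability measure $\mu$ on $a+1$ points of $\Sigma$ such that*

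$$\int\varphi^2\,d\mu\ge\eta_a^2\,\varphi(x)^2\qquad\text{whenever }\deg\varphi\le a,\quad 0\le x\le b .$$

*Proof.* The case $a=0$ is trivial. If $\Sigma$ has at most $a$ points, take the polynomial with exactly those roots.

Otherwise the optimal $\pi$ takes the values $\pm\eta_a$ alternately at points $x_0<\dots<x_a$ of $\Sigma$. Its $a$ roots lie between these points, so $\pi(b)\ge\pi(x_0)=\eta_a$. Each root $\zeta$ satisfies $0\le1-b/\zeta\le(1-b/(2\zeta))^2$, which gives i).

Let $\ell_i$ be the Lagrange polynomials of the points $x_i$. The signs of $\ell_i(0)$ alternate, so $1=\pi(0)=\eta_a\sum_i|\ell_i(0)|$. Give $x_i$ the mass $\eta_a|\ell_i(0)|$. Since $|\ell_i(x)|\le|\ell_i(0)|$ on $[0,b]$, interpolation yields $\eta_a|\varphi(x)|\le\int|\varphi|\,d\mu$. The Cauchy-Schwarz inequality gives ii). □

### 3.1 Properties of the cuts

Let $p^*$ solve (BLS). We call $q(y)-q^*$ the *error*.

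**Lemma 3.2** *Let at most $k$ eigenvalues of $H$ exceed $L$. Then at most $k$ steps of the whole run are unsuccessful, and $q(y)$ never increases. The cut $r$ of a sweep is orthogonal to $V$ at the start of the sweep and belongs to $V$ at its end. If the sweep has decrement $D$ and final error $e$, then*

$$r^Tp^*\ge e,\qquad \|r\|^2\le 2LD/h^2. \tag{3}$$

*Proof.* By the update of $V$, the vectors $z^\perp$ of different steps are orthogonal and $H$-orthogonal. The Rayleigh quotient therefore exceeds $L$ on the span of the unsuccessful ones, so there are at most $k$ of them.

At a successful step, put $g=Lz^\perp$. The optimality of $z$, the convexity of $q_V$ and (2) give, for $p\in C$,

$$q(p)\ge q_V(z)-g^T(p-z)\ge q(z)-g^Tp+\tfrac L2\|z^\perp\|^2. \tag{4}$$

Taking $p=p^*$ gives $g^Tp^*\ge q(z)-q^*$. The previous iterate $y$ is orthogonal to $g$, so taking $p=y$ gives $q(z)\le q(y)$ and $\|g\|^2\le2L(q(y)-q(z))$. Averaging the $h$ orthogonal vectors $g$ proves the claims. □

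Let $\Pi$ be the spectral projector of $H$ for the eigenvalues not exceeding $b/2$. We call a cut *firm* if

$$\|\Pi r\|_{H^{-1}}^2\le\|r\|^2/L .$$

**Lemma 3.3** *Let Assumption 1 hold. In the whole run, at most $s+k/d$ selected cuts fail to be firm.*

*Proof.* If $s=0$ then $\Pi=0$. Let $s\ge1$, and take $\pi$ from Lemma 3.1 with $a=d$, so that $\eta_d\le(\delta/L)^2$. To a selected cut $r$ associate

$$f=\pi(H)r,\qquad K=\operatorname{span}\{f,Hf,\dots,H^{d+1}f\}.$$

Every later selected cut is orthogonal to $H^ir$ for $i\le4d+3$. Since $H$ is symmetric, the spaces $K$ of different cycles are orthogonal and $H$-orthogonal. By interlacing, together they have at most $s$ Ritz values below $b$ and at most $k$ above $L$.

Hence, in all but $s+k/d$ cycles, $K$ has no Ritz value below $b$ and at most $d$ above $L$. We show that $r$ is firm in such a cycle.

Let $\chi(x)=\prod(1-x/\vartheta)$, with the product over the Ritz values $\vartheta>L$. The polynomial $\varphi(x)=(x-b)(L-x)\chi(x)^2$ has degree at most $2d+2$ and is nonnegative at every Ritz value. The compression $H_K$ satisfies $H_K^if=H^if$ for $i\le d+1$. Writing $r_i$ for the coordinates of $r$ in an orthonormal eigenbasis, we obtain

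$$0\le f^T\varphi(H_K)f=f^T\varphi(H)f=\sum_i(\lambda_i-b)(L-\lambda_i)\chi(\lambda_i)^2\pi(\lambda_i)^2r_i^2 .$$

Put $\omega=\chi(b)^2\pi(b/2)^2>0$. The polynomial $\chi$ is positive and nonincreasing on $[0,L]$, and so is $\pi$ on $[0,b/2]$. Consequently:

- a term with $\lambda_i\in\Sigma$ is at most $\frac14L^2\eta_d\,\omega r_i^2$, by Lemma 3.1 i);
- a term with $\lambda_i\le b/2$ is at most $-\frac14bL\,\omega r_i^2$;
- every other term is nonpositive.

Thus $\|\Pi r\|^2\le\kappa\eta_d\|r\|^2\le(\delta/L)\|r\|^2$. As $H\succeq\delta I$, the cut is firm. □

### 3.2 Behaviour of the iterates and cost

**Lemma 3.4** *Let Assumption 1 hold. Consider $t$ sweeps with firm cuts, not necessarily consecutive, where $th\ge h_0$. Let $e^-$ be the error before the first and $e^+$ the error after the last. Then $e^+\le(e^--e^+)/2$.*

*Proof.* Let $\bar r$ be the average of the cuts, and let $y$ be the iterate before the first sweep. The cuts are orthogonal to each other and to $y$. Optimality of $p^*$ gives $\|p^*-y\|_H^2\le2e^-$. By (3),

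$$e^+\le\bar r^T(p^*-y)\le\|\bar r\|_{H^{-1}}\sqrt{2e^-},\qquad \|\bar r\|^2\le\frac{2L(e^--e^+)}{(th)^2}.$$

Firmness, convexity of the squared norm and orthogonality give $\|\Pi\bar r\|_{H^{-1}}^2\le t\|\bar r\|^2/L$. Hence $\|\bar r\|^2_{H^{-1}}\le(2/b+t/L)\|\bar r\|^2$, and

$$(e^+)^2\le\frac{8\kappa+4t}{(th)^2}(e^--e^+)e^-\le\tfrac17(e^--e^+)e^- .$$

If $e^+>(e^--e^+)/2$, the right-hand side is less than $\frac67(e^+)^2$, a contradiction. □

**Theorem 3.1** *Under Assumption 1, an $\varepsilon$-solution can be computed with $\lesssim\Gamma$ products, where $\Gamma$ is given by (1).*

*Proof.* Run $\lceil s+(k+4Eh_0)/d\rceil$ cycles. By Lemma 3.3, at least $4Eh_0/d$ of them select a firm cut.

Suppose $d\le h_0$, so that each cycle has one sweep. By Lemma 3.4, every $\lceil h_0/d\rceil$ firm cuts divide the error by at least $3$. There are at least $\lceil E\rceil$ such groups, which suffices.

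Suppose $d>h_0$, so that $h=h_0$. If the selected cut is firm and comes from sweep $i$, Lemma 3.4 with $t=1$ bounds the error after that sweep by $D_i/2$. This excludes $D_{i+1}>D_i/2$. Hence $i=j$, and each decrement of the cycle is at most half the preceding one. The final error is at most $2^{-j}D_1$, so the cycle divides the error by at least $2^{d/h_0}$. This again suffices.

The number of multiplications by $H$ is at most

$$2k+11(sd+k+4Eh_0+d)\lesssim k+\sqrt\kappa\,E+s\,d_\Sigma(\delta/L).$$

The other alternative in (1) follows by applying this bound with $\Sigma=[\delta,L]$ and $s=0$. □

## 4 Lower bounds and optimality

Let $N(\Lambda,\varepsilon)$ be the optimal number of products when $H$ is known to have exactly the eigenvalue list $\Lambda$. The lower bounds on this quantity hold for every $m\ge\operatorname{rank}H$.

### 4.1 Construction of hard problems

In our hard problems some variables are free and the others lie in a short interval. The method is told which are which, so the difficulty does not come from finding the active set. The first lemma adapts the rotation argument of [9] so that it preserves this splitting.

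**Lemma 4.1** *Let $H=\hat J^T\hat J$ have spectrum $\Lambda$, and let $\hat q(p)=\frac12\|\hat Jp+\Theta\|^2$. Let $F$ and $Y_0\subset\dots\subset Y_T$ be subspaces of $\mathbb R^n$, and put $U_t=\operatorname{span}\{\Theta\}+\hat JY_t$. Assume that:*

*a) $Y_t=(Y_t\cap F)\oplus(Y_t\cap F^\perp)$ for all $t$;*

*b) $\hat J^T\Theta\in Y_0$, and $HY_t\subset Y_{t+2}$ for $t\le T-2$;*

*c) the dimensions of $Y_t\cap F$, of $U_t$ and, unless $F=\mathbb R^n$, of $Y_t\cap F^\perp$ increase strictly with $t$;*

*d) $\min_{Y_T\cap F}\hat q>(1-\varepsilon)\min_F\hat q+\varepsilon\hat q(0)$.*

*Then $3N(\Lambda,\varepsilon)\ge T$.*

*Proof.* After an orthogonal change of variables, $F$ is a coordinate subspace. Leave its coordinates free and confine the others to $[0,\omega]$. Let $\Delta$ exceed the norm of a minimizer of $\hat q$ on $F$.

Consider the matrices $J=R^T\hat JQ$, where $Q$ and $R$ are orthogonal, $QF=F$ and $R\Theta=\Theta$. For each of them, $J^TJ$ has spectrum $\Lambda$, $q(p)=\hat q(Qp)$ and $q^*\le\min_F\hat q$.

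Suppose a method uses $N$ products, with $3N+1\le T$. We answer its queries so that, after $i$ of them, $Q^{-1}$ has been specified only on $Y_{3i}$ and $R^{-1}$ only on $U_{3i}$. Start with the identity on $Y_0$ and $U_0$.

For a query $Jx$, conditions a) and c) let us extend $Q^{-1}$ isometrically to $Y_{3i+1}$, preserving $F$ and $F^\perp$, so that its image contains $x$. For a query $J^Ty$, extend $R^{-1}$ to $U_{3i+1}$ so that its image contains $y$. Then extend both maps to level $3i+3$ in any admissible way. By b), the answer is now determined.

One further extension places $Qp$ in $Y_{3N+1}\subset Y_T$, where $p\in C$ is the output. Complete $Q$ and $R$. By a), $Qp$ is within $\omega\sqrt n$ of $Y_T\cap F$. By d) and uniform continuity on the ball, $\omega>0$ can be fixed in advance so small that $q(p)>(1-\varepsilon)q^*+\varepsilon q(0)$. Hence the method fails. □

As a first application, we recover the unconstrained bound of [9], up to a constant:

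$$d_\Lambda(\sqrt\varepsilon)\le3N(\Lambda,\varepsilon)+2\qquad(\lambda_n>0). \tag{5}$$

Indeed, let $a=d_\Lambda(\sqrt\varepsilon)-1$, which we may assume positive. Take $\mu$ from Lemma 3.1 with $\Sigma=\Lambda$, and choose $v$ so that $\|\varphi(H)v\|_H^2=\int\varphi^2d\mu$ for all polynomials $\varphi$. Lemma 4.1 applies with $\Theta=-\hat Jv$, $F=\mathbb R^n$, $Y_t=\operatorname{span}\{Hv,\dots,H^{t+1}v\}$ and $T=a-1$.

To exploit the bounds we use the following object. A *$\tau$-chain of length $M$* consists of:

- an $H$-invariant subspace $Z$;
- subspaces $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_M\subset Z$, with $HZ_t\subset Z_{t+1}$ for $t<M$;
- unit vectors $x_t\in Z_t\cap Z_{t-1}^\perp$ and a vector $v\in Z$ such that

$$v^Tx_t\ge1\quad(1\le t\le M),\qquad \|v\|_H^2\le\tau M .$$

An eigenvector with eigenvalue at most $\tau$ gives a $\tau$-chain of length one. Two $\tau$-chains in orthogonal subspaces $Z'$ and $Z''$ can be concatenated. Continue the subspaces of the first by $Z'\oplus Z''_t$, and add the two vectors $v$. The result is a $\tau$-chain whose length is the sum of the lengths.

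The next lemma uses the bounds to force a method to traverse chains one level after another. Its plane rotations are reminiscent of the normal form of two subspaces [6].

**Lemma 4.2** *Let $L>0$. Suppose $H$ has $j\le\lceil E/4\rceil$ $\tau$-chains in mutually orthogonal subspaces, with lengths $M_i$ satisfying $16\tau M_i^2\le L$. Let $M=\sum_iM_i$. Suppose also that $H$ has orthonormal eigenvectors $w_0,\dots,w_M$, orthogonal to those subspaces, with eigenvalues at least $L$. Then*

$$M\le3N(\Lambda,\varepsilon)+1 .$$

*Proof.* Concatenate the chains to obtain $Z_t$ and $x_t$ for $t\le M$. Let $v_i$ be the vector of chain $i$. For positive constants $c_0,\dots,c_j$ to be chosen, set $\nu_t=c_iv_i^Tx_t\ge c_i$ when $t$ belongs to chain $i$. Define the linear forms

$$y_0^-(p)=p^Tw_0/c_0,\qquad y_t^\pm(p)=p^T(x_t\pm w_t)/\nu_t\quad(1\le t\le M).$$

We apply Lemma 4.1 with $\Theta=-\hat Jw_0$, $T=M-1$ and

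$$F=\{p:\ y_t^-(p)=y_{t+1}^+(p)\text{ for }0\le t<M\},$$

$$Y_t=Z_t+\operatorname{span}\{w_0,\dots,w_t,\ x_{t+1}+w_{t+1}\}.$$

*Conditions a)–c).* The normal of constraint $0$ lies in $\operatorname{span}\{w_0,x_1+w_1\}$. That of constraint $t\ge1$ lies in $\operatorname{span}\{x_t-w_t,x_{t+1}+w_{t+1}\}$. These planes are mutually orthogonal, and each has one direction in $F$ and one in $F^\perp$. The space $Y_t$ contains the planes $0,\dots,t$ and is orthogonal to the others. This proves a) and the claims on $Y_t$ in c).

The vector $\hat Jw_{t+2}$ is orthogonal to $U_t=\hat JY_t$ but not to $U_{t+1}$, which completes c). Condition b) follows from the definitions.

*Condition d).* We have $\hat q(p)=\frac12\|p-w_0\|_H^2$. Let $X_i$ be the invariant subspace of chain $i$ together with its vectors $w_t$. Define

$$Q_i(y,y')=\alpha_iy^2-2\beta_iyy'+\gamma_iy'^2$$

as the minimum of $\|p\|_H^2$ over those $p\in X_i$ that satisfy the constraints internal to the chain, with first value $y_t^+$ equal to $y$ and last value $y_t^-$ equal to $y'$. This form is positive semidefinite and proportional to $c_i^2$.

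For such $p$ we have $p^Tw_t=\nu_t(y_t^+-y_t^-)/2$, and the differences $y_t^+-y_t^-$ sum to $y-y'$. The point $p=c_iv_i$ is admissible for $y=y'=1$. Hence

$$Q_i(y,y')\ge\frac{Lc_i^2}{4M_i}(y-y')^2,\qquad Q_i(1,1)\le c_i^2\tau M_i\le\frac{Lc_i^2}{16M_i}.$$

It follows that $\alpha_i,\gamma_i>0$ and $\alpha_i-\beta_i^2/\gamma_i\le Q_i(1,1)\le\alpha_i/4$. Thus

$$\tfrac34\alpha_i\gamma_i\le\beta_i^2\le\alpha_i\gamma_i . \tag{6}$$

Let $A_i$ be the minimum of $Q_i+\dots+Q_j$ when consecutive arguments are identified and the first argument equals $1$. Let $\bar A_i$ be the same minimum when the last argument must also vanish. Then $\bar A_j=\alpha_j$ and $A_j\le\alpha_j/4$, while for $i<j$

$$A_i=\alpha_i-\frac{\beta_i^2}{\gamma_i+A_{i+1}},\qquad \bar A_i=\alpha_i-\frac{\beta_i^2}{\gamma_i+\bar A_{i+1}} .$$

Set $c_j=1$, and choose $c_{j-1},\dots,c_1$ in turn so that $\gamma_i=\bar A_{i+1}$. By (6), $\alpha_i/2\le\bar A_i\le\alpha_i$. The ratios $\rho_i=1-A_i/\bar A_i$ therefore satisfy

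$$\rho_j\ge\tfrac34,\qquad \rho_i\ge\frac{\beta_i^2}{4\alpha_i\gamma_i}\,\rho_{i+1}\ge\tfrac3{16}\rho_{i+1}.$$

Let $\lambda$ be the eigenvalue of $w_0$, and choose $c_0$ with $\lambda c_0^2=\bar A_1/4$. Minimizing over $p^Tw_0$ shows that the greatest decrease of $\hat q$ on $F$ is $\frac12\lambda^2c_0^2/(\lambda c_0^2+A_1)$. On $Y_T\cap F$ the form $y_M^-$ vanishes, so the decrease there is at most the same expression with $\bar A_1$ in place of $A_1$. The relative error on $Y_T\cap F$ is thus at least

$$\frac{\bar A_1-A_1}{\lambda c_0^2+\bar A_1}=\tfrac45\rho_1\ge\tfrac35\left(\tfrac3{16}\right)^{j-1}>\varepsilon .$$

The last inequality uses $\varepsilon\le1/2$ if $j=1$, and $\varepsilon<16^{1-j}$ if $j\ge2$. □

A single small eigenvalue supports a long chain, whose length reflects the shape of $\Sigma$.

**Lemma 4.3** *Let $0<\delta<\min\Sigma$, $0<\eta<1$ and $1\le M\le d_\Sigma(\eta)$. There is a symmetric matrix with one eigenvalue $\delta$, and all others in $\Sigma$, that has a $(4\delta/\eta^2)$-chain of length $M$.*

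*Proof.* Take $\mu$ from Lemma 3.1 with $a=M-1$, noting that $\eta_{M-1}>\eta$. Let $H$ be the direct sum of the scalar $\delta$, with unit eigenvector $v_0$, and $M$ copies of the diagonal matrix formed by the support of $\mu$. In copy $i$, choose a unit vector $f_i$ with spectral measure $\mu$. Put $\xi=\eta/\sqrt M$ and

$$Z_t=\operatorname{span}\{H^a(\xi v_0+f_i):\ a\ge0,\ i\ge1,\ a+i\le t\}.$$

Clearly $HZ_t\subset Z_{t+1}$ for $t<M$.

For $a<M$, let $K_a$ be the maximum of $\varphi(\delta)^2/\int\varphi^2d\mu$ over nonzero polynomials of degree at most $a$. Then $1\le K_a\le\eta^{-2}$. Minimizing first for fixed values $\varphi_i(\delta)$, and then over those values, gives

$$\operatorname{dist}(v_0,Z_t)^2=\min_{\deg\varphi_i\le t-i}\Big[\Big(1-\xi\sum_{i\le t}\varphi_i(\delta)\Big)^2+\sum_{i\le t}\int\varphi_i^2\,d\mu\Big]=\frac1{1+\xi^2(K_0+\dots+K_{t-1})}.$$

The denominators are at most $2$, and consecutive ones differ by at least $\xi^2$. Hence the component of $v_0$ in $Z_t\cap Z_{t-1}^\perp$ has norm at least $\xi/2$. Let $x_t$ be its direction and put $v=2v_0/\xi$. Then $v^Tx_t\ge1$ and $\|v\|_H^2=4\delta M/\eta^2$. □

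### 4.2 The optimal number of products

We begin with rank-deficient and underdetermined problems.

**Corollary 4.1** *Let $\Lambda$ have $\varrho\ge1$ positive entries and $n-\varrho$ zeros. For every $\varepsilon\le1/2$,*

$$\tfrac13\big(\min\{\varrho-1,\,n-\varrho\}-1\big)\le N(\Lambda,\varepsilon)\le4\varrho+5 .$$

*Proof.* Null vectors form a $0$-chain of length $\min\{\varrho-1,n-\varrho\}$. If this length is positive, apply Lemma 4.2 with $L=\lambda_\varrho$.

For the upper bound, repeat Algorithm 2.1 with $L=0$. By Lemma 3.2, at most $\varrho$ steps are unsuccessful. By (4), the first successful step is optimal. □

This covers $JJ^T=I$, where CG terminates in one iteration and $J^+=J^T$. In that case, for $n\ge2m$, even exact unconstrained Gauss-Newton solves at unit cost cannot guarantee half of the optimal decrease with $o(m)$ calls.

For positive definite spectra, define

$$G=d_\Lambda(1/2),\qquad B=\min\Big\{n,\ \min_{0\le i<n/2}\Big(i+E\sqrt{\lambda_{i+1}/\lambda_{n-i}}\Big)\Big\}.$$

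The first is the worst-case number of CG iterations needed to halve the error in the $H$-norm. The second measures the condition number that remains after both ends of the spectrum are trimmed.

**Theorem 4.1** *For every positive definite spectrum $\Lambda$ and every $\varepsilon\le1/2$,*

$$B+G\ \lesssim\ N(\Lambda,\varepsilon)+E,\qquad N(\Lambda,\varepsilon)\ \lesssim\ BG\log_2(2BG).$$

*In particular, for fixed $\varepsilon$, the cost is bounded over a family of such spectra if and only if both $B$ and $G$ are bounded.*

*Proof.* Write $N=N(\Lambda,\varepsilon)$. Since $G\le2d_\Lambda(\sqrt\varepsilon)$, inequality (5) bounds $G$.

Put $M=3N+2$. If $n\le2M$, then $B\le2M$. Otherwise let $L=\lambda_{M+1}$ and $\tau=\lambda_{n-M}$. If $L<16\tau$, then $B\le M+4E$.

In the remaining case, $M_0=\lfloor\sqrt{L/\tau}/4\rfloor\ge\sqrt{L/\tau}/8$. Suppose $\lceil E/4\rceil M_0\ge M$. Then the eigenvectors of the $M$ smallest eigenvalues can be grouped into at most $\lceil E/4\rceil$ $\tau$-chains, each of length at most $M_0$. Together with the eigenvectors of the $M+1$ largest eigenvalues, they contradict Lemma 4.2. Hence $E\sqrt{L/\tau}<32M$, and $B\le33M$.

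We turn to the upper bound. If $B=n$, use $n$ products to form $J$. Otherwise let $i$ attain $B$, and put $\Sigma=\{\lambda_{i+1},\dots,\lambda_{n-i}\}$ and $\delta=\lambda_n$. With $b$, $L$ and $\kappa$ defined by this $\Sigma$, we have $\kappa\le B^2$. If $\delta=b$, Theorem 3.1 with $s=0$ gives $N\lesssim B$. If $\delta<b$, it gives $N\lesssim B+i\,d_\Sigma(\delta/L)$, so it suffices to prove

$$d_\Sigma(\delta/L)\le aG,\qquad a=\lceil\log_2(4G\kappa)\rceil .$$

Let $\pi$ be the polynomial of Lemma 3.1 i) for the set $\Lambda$ and degree $G$. If $b<4G\delta$, then $|\pi^a|\le\delta/L$ on $\Sigma$, as required.

Suppose $b\ge4G\delta$. Since $\pi(\delta)\le1/2$, its roots $\zeta_t\ge\delta$ satisfy $\sum_t\delta/\zeta_t\ge1/2$. The smallest root $\zeta$ is therefore at most $2G\delta\le b/2$. On $\Sigma$ we obtain

$$\left|\frac{\pi(x)^a}{1-x/\zeta}\right|\le2^{-a}\,\frac{2\zeta}{b}\le\frac\delta L .\qquad\square$$

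We can now show that the method of Section 2 is nearly optimal on every class described by Assumption 1.

**Theorem 4.2** *Fix $\Sigma$, $k$, $s$, $\delta$ and $\varepsilon\le1/2$. Let $N$ be the optimal number of products over all problems (BLS), of any dimension, that satisfy Assumption 1. Then*

$$\frac{\Gamma}{\log_2(2\Gamma)}\ \lesssim\ N+E\ \lesssim\ \Gamma .$$

*If $s=0$ or $\Gamma\le(L/\delta)^{1/4}$, then $N+E\asymp\Gamma$.*

*Proof.* The upper bound follows from Theorem 3.1 and $E\le\Gamma$. Put $N'=N+E$ and $d_0=d_\Sigma(1/2)$. We derive four lower bounds, each from a spectrum in the class.

First, take the eigenvalues $LR,LR^2,\dots,LR^k$. As $R\to\infty$, their Lagrange polynomials satisfy $\sum_i|\ell_i(0)|\to1$. By interpolation, $d_\Lambda(\sqrt\varepsilon)=k$ for large $R$, and (5) gives $k\lesssim N'$.

Second, take $b$ and $L$ with the same large multiplicity. Theorem 4.1 gives $\sqrt\kappa\,E\lesssim N'$. This settles the case $s=0$. If $\sqrt{L/\delta}<16$, then $\Gamma\le k+16E\lesssim N'$. We may therefore assume $s\ge1$ and $\sqrt{L/\delta}\ge16$.

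For the other two bounds, we take direct sums of at most $s$ matrices from Lemma 4.3. We add as many eigenvalues $L$ as Lemma 4.2 requires. The resulting matrices satisfy Assumption 1.

Third, choose $\eta=1/2$, so that $\tau=16\delta$. Lemma 4.2 admits chains of length up to

$$M_0=\lfloor\sqrt{L/\delta}/16\rfloor\ge\sqrt{L/\delta}/32 .$$

Since $d_0\le2\sqrt{L/\delta}$, the number $M_1=\min\{d_0,M_0\}$ is at least $d_0/64$. Each outlier provides a chain of length $M_1$. Concatenate these in groups of at most $\lfloor M_0/M_1\rfloor$, filling at most $\lceil E/4\rceil$ groups. The total length is at least $\min\{sM_1,EM_0/8\}$, so

$$\min\{s\,d_0,\ \sqrt{L/\delta}\,E\}\lesssim N'. \tag{7}$$

Fourth, choose $\eta=(\delta/L)^{1/4}$, so that $\tau=4\sqrt{\delta L}$. Concatenation gives one admissible chain of length $\min\{s\,d_\Sigma(\eta),\lfloor(L/\delta)^{1/4}/8\rfloor\}$. Since $d_\Sigma(\delta/L)\le4d_\Sigma(\eta)$ and $N'\ge1$,

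$$\min\{s\,d_\Sigma(\delta/L),\ (L/\delta)^{1/4}\}\lesssim N'. \tag{8}$$

If the minimum in (7) is its second entry, or that in (8) is its first, then $\Gamma\lesssim N'$. Otherwise $s\,d_0\lesssim N'$ and $(L/\delta)^{1/4}\lesssim N'$. The latter inequality gives $\Gamma\lesssim N'$ when $\Gamma\le(L/\delta)^{1/4}$. In general, the two together give

$$s\,d_\Sigma(\delta/L)\le s\,d_0\lceil\log_2(L/\delta)\rceil\lesssim N'\log_2(2N').$$

Thus $\Gamma\lesssim N'\log_2(2N')$, which implies the stated lower bound. □

The product $BG$ in Theorem 4.1 cannot be replaced by the sum. Take $\Sigma=[1,2]$, $\delta=2^{-s}$ and $\varepsilon=1/2$, with $s$ large. Then $d_\Sigma(\delta/L)\asymp s$. The spectrum used for (8) has all its outliers equal to $\delta$, so $B\lesssim s$ and $G\lesssim s$, yet it requires $\gtrsim s^2$ products.

We have not found a sharp formula for every individual positive definite spectrum, and our lower bounds do not cover randomized methods.
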